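# A Short Proof of the Large Deviations Principle for Stochastic Approximations Constrained to a Compact Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Pi_G$ be the projection onto a compact convex set $G\subset R^r$, and let $X^\epsilon_{n+1}=\Pi_G(X^\epsilon_n+\epsilon b(X^\epsilon_n,\xi_n))$, where $b$ is bounded and uniformly Lipschitz in the state. Suppose that the noise has a limiting logarithmic moment generating function $H$, additive over blocks of time and differentiable in the dual variable. Under further conditions on $G$ and on the noise, Dupuis and Kushner proved a large deviations principle for the interpolated paths on a finite time interval. We give a direct proof, with the same action functional and without the further conditions. At the state $y$, the Legendre transform of $H$ is restricted to the compact set $\lambda(y-G)$. The maximizer defines a bounded exponential tilt which yields both the upper and the lower bound. No approximating algorithm, Skorokhod map or earlier large deviations theorem is used. A supplementary argument removes the differentiability assumption as well.

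## I. Introduction

Let $G\subset R^r$ be nonempty, compact and convex, and write $\Pi_G(y)$ for the point of $G$ nearest to $y$. Given a random sequence $\{\xi_n\}$ and a bounded function $b(y,\xi)$ which is uniformly Lipschitz in $y$, consider the projected algorithm

$$X^\epsilon_{n+1}=\Pi_G\big(X^\epsilon_n+\epsilon\, b(X^\epsilon_n,\xi_n)\big),\qquad X_0^\epsilon=x\in G. \tag{1.1}$$

Let $x^\epsilon(\cdot)$ be the piecewise linear path with $x^\epsilon(n\epsilon)=X^\epsilon_n$. Under averaging conditions on the noise, this path follows a projected differential equation as $\epsilon\to0$ (see, e.g., [2]). The main theorem of Dupuis and Kushner [1, Theorem 4] gives the exponential order of the probability that it follows some other path on $[0,T]$. Their results on escape times are applications of it. Our object is a simpler proof of this theorem.

The proof in [1] starts from Freidlin's estimates [3] for an unconstrained process with frozen state. These are transferred through two auxiliary algorithms which project once per block of iterations. Separate arguments then give the lower semicontinuity of the action, the convergence of its discretizations, and the closeness of the block algorithm to (1.1).

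A more economical route writes the constrained process as the image of an unconstrained one under the Skorokhod map. It goes back to Anderson and Orey [4] for reflected diffusions, and was developed for convex sets and projected algorithms by Dupuis [5]. Carried out in full, it needs the existence and continuity of that map [6], a comparison with the discrete projections, and the identification of the contracted rate function. It also needs a path space theorem for the unconstrained process. Under the present assumptions, such a theorem is usually obtained from Gärtner's theorem [7] by a further passage to the limit. For later work on unconstrained algorithms, see [8], [9].

Here we change the measure once and apply Gronwall's inequality to (1.1) itself. The usual obstacle to doing this is that the supremum in the Legendre transform need not be attained, so that no tilt need produce the desired path. We take the supremum only over $\lambda(y-G)$, where it is attained. The first order condition at the maximizer is the identity

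$$L(v,y)+\lambda\max_{z\in G}\,(v-\beta)'(z-y)=L_\lambda(\beta,y). \tag{1.2}$$

In (1.2), $\beta$ is the desired velocity, $v$ is the mean velocity under the tilt, $L(v,y)$ is the cost of the tilt, and $L_\lambda$ is the restricted transform, which along a path is at most the true local action. So the tilt costs no more than is allowed. Also, the maximum in (1.2), which is just the error term in the Gronwall estimate, is $O(1/\lambda)$. Boundary points and degenerate noise therefore need no separate treatment.

Several ingredients are borrowed. The change of measure is Cramér's, in the form used in [7]. Freezing the state along the reference path comes from [3] and [1]. De Acosta [10] also tilts directly on path space with a frozen state; he finds the tilt as a subgradient at a nearby path. The monotonicity estimate for two paths in a convex set is the one used by Tanaka [6]. The maximum in (1.2) is Auslender's gap function [11], and (1.2) is a case of the familiar duality between restriction and infimal convolution. What appears to be new is the choice of the set $\lambda(y-G)$ and the resulting proof.

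Section II gives the assumptions and the result. Sections III and IV contain four elementary lemmas, and the theorem is proved in Section V. Section VI, which is not needed for that proof, treats conditional estimates and nondifferentiable $H$.

## II. Assumptions, Definitions and the Main Result

Fix $T<\infty$ and $x\in G$. Let $C_x[0,T]$ be the space of continuous $G$-valued paths starting at $x$, with the uniform distance $d$. A prime denotes transpose, and $[s]$ is the integer part of $s$. Integrals without limits are over $[0,T]$. The function $b$ is measurable, and we assume the following.

**A1.** There is $K\ge1$ such that $\operatorname{diam}G\le K$, $|b(y,\xi)|\le K$ and $|b(y,\xi)-b(\tilde y,\xi)|\le K|y-\tilde y|$ for all $y,\tilde y\in G$ and all $\xi$.

**A2.** There is a function $H$ on $R^r\times G$ such that, for each integer $m\geq 1$, with $\Delta=T/m$, and all $\alpha_i\in R^r$, $y_i\in G$,

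$$\lim_{N\to\infty}\frac{\Delta}{N}\log E\exp\sum_{i=0}^{m-1}\alpha_i'\sum_{j=iN}^{iN+N-1}b(y_i,\xi_j)=\sum_{i=0}^{m-1}\Delta H(\alpha_i,y_i). \tag{2.1}$$

**A3.** For each $y\in G$, $H(\cdot,y)$ is differentiable. Its gradient is written $H_\alpha$.

All three are hypotheses of [1]. We do not use the remaining hypotheses of that paper: smooth constraints and a nonempty interior for $G$, existence of a mean drift, uniformity of the limits, continuity in $y$ of the domain of $L(\cdot,y)$, and the conditions on the limiting covariance.

By (2.1) with $m=1$, $H(\cdot,y)$ is convex and $H(0,y)=0$. By A1,

$$|\alpha'b(y,\xi)-\tilde\alpha'b(\tilde y,\xi)|\le K|\alpha-\tilde\alpha|+K|\alpha|\,|y-\tilde y|, \tag{2.2}$$

and so $|H(\alpha,y)-H(\tilde\alpha,\tilde y)|$ has the same bound. Thus $H$ is continuous and $|H_\alpha|\le K$. The Legendre transform

$$L(v,y)=\sup_\alpha\,[\alpha'v-H(\alpha,y)]$$

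is nonnegative, lower semicontinuous (l.s.c.), and infinite for $|v|>K$.

For $y\in G$, the projected velocity is $\Pi_G(y,v)=\lim_{s\downarrow0}[\Pi_G(y+sv)-y]/s$. We use the standard fact [12, Section III.5.3] that this limit exists and is the projection of $v$ onto the tangent cone $V(y)$, the closure of $\bigcup_{\lambda>0}\lambda(G-y)$. As in [1], put

$$L_G(\beta,y)=\inf\{L(v,y):\ \Pi_G(y,v)=\Pi_G(y,\beta)\},$$

$$S_G(T,\phi)=\int L_G(\dot\phi,\phi)\,dt$$

for absolutely continuous $\phi\in C_x[0,T]$, and $S_G(T,\phi)=\infty$ for other $\phi$.

The main result (Theorem 2) states that, under A1–A3, $S_G(T,\cdot)$ is l.s.c., and for each Borel set $A\subset C_x[0,T]$, with interior $A^0$ and closure $\bar A$,

$$\begin{aligned}-\inf_{\phi\in A^0}S_G(T,\phi)&\le\liminf_{\epsilon\to0}\epsilon\log P\{x^\epsilon\in A\}\\ &\le\limsup_{\epsilon\to0}\epsilon\log P\{x^\epsilon\in A\}\le-\inf_{\phi\in\bar A}S_G(T,\phi).\end{aligned} \tag{2.3}$$

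## III. Preliminary Estimates

We first put (2.1) in integral form. Let $\xi^\epsilon(t)=\xi_{[t/\epsilon]}$. For a fixed $\phi\in C_x[0,T]$ and a bounded measurable $\alpha:[0,T]\to R^r$, define

$$Z^\epsilon(\alpha)=\int\alpha'b(\phi,\xi^\epsilon)\,dt,\qquad \Lambda(\alpha)=\int H(\alpha,\phi)\,dt.$$

**Lemma 1.** *Under A1 and A2,* $\ \epsilon\log E\exp(Z^\epsilon(\alpha)/\epsilon)\to\Lambda(\alpha)$ *as* $\epsilon\to0$.

**Proof.** By (2.2), replacing $(\alpha,\phi)$ by $(\tilde\alpha,\tilde\phi)$ changes each side by at most $K\int(|\alpha-\tilde\alpha|+|\alpha||\phi-\tilde\phi|)\,dt$, for every $\epsilon$. So it is enough to treat step functions, with values $(\alpha_i,y_i)\in R^r\times G$ on $[i\Delta,i\Delta+\Delta)$, $\Delta=T/m$. For these,

$$Z^\epsilon(\alpha)/\epsilon=\sum_{i=0}^{m-1}\alpha_i'\int_{i\Delta/\epsilon}^{(i+1)\Delta/\epsilon}b(y_i,\xi_{[s]})\,ds .$$

Let $N=[\Delta/\epsilon]$. Since $|i\Delta/\epsilon-iN|\le m$ for $i\le m$, this differs from the exponent in (2.1) by at most $2mK\sum_i|\alpha_i|$. As $\epsilon N\to\Delta$, the lemma follows. Q.E.D.

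Let $\Phi$ be the set of paths in $C_x[0,T]$ with Lipschitz constant at most $K$. It is compact, by the Arzelà–Ascoli theorem. Since $\Pi_G$ does not increase distances, $x^\epsilon\in\Phi$. For $y\in G$, define the gap function

$$\Gamma(w,y)=\max_{z\in G}\,w'(z-y)\ \ge 0 .$$

It is continuous, and it vanishes exactly when $w$ lies in the outer normal cone of $G$ at $y$.

**Lemma 2.** *Under A1, for all $y\in G$ and all $t$ which are not multiples of $\epsilon$,*

$$\Gamma\big(b(y,\xi^\epsilon(t))-\dot x^\epsilon(t),\,y\big)\le 3K^2\big(|y-x^\epsilon(t)|+K\epsilon\big). \tag{3.1}$$

**Proof.** Let $n=[t/\epsilon]$ and $w=b(X^\epsilon_n,\xi_n)-\dot x^\epsilon(t)$. Then $|w|\le2K$, and (1.1) says that $X^\epsilon_{n+1}$ is the projection of $X^\epsilon_{n+1}+\epsilon w$. Hence $w'(z-X^\epsilon_{n+1})\le0$ for $z\in G$, and

$$\begin{aligned}\big(b(y,\xi_n)-\dot x^\epsilon(t)\big)'(z-y)&\le K^2|y-X^\epsilon_n|+w'(z-y)\\&\le K^2|y-X^\epsilon_n|+2K|y-X^\epsilon_{n+1}|.\end{aligned}$$

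Both $X^\epsilon_n$ and $X^\epsilon_{n+1}$ are within $K\epsilon$ of $x^\epsilon(t)$. Q.E.D.

## IV. Properties of the Truncated Action $S_\lambda(T,\phi)$

Assume A1–A3. For $\lambda>0$, $y\in G$ and $\phi\in\Phi$, define

$$L_\lambda(\beta,y)=\max_{\alpha\in\lambda(y-G)}[\alpha'\beta-H(\alpha,y)],\qquad S_\lambda(T,\phi)=\int L_\lambda(\dot\phi,\phi)\,dt. \tag{4.1}$$

The set $y-G$ is compact and convex and contains $0$. Thus $L_\lambda$ is finite, nonnegative and nondecreasing in $\lambda$. Writing $\alpha=\lambda(y-z)$, $z\in G$, shows that it is continuous in $(\beta,y)$.

The maximizer of least norm is a Borel function of $(\beta,y)$. Indeed, if $|\alpha|^2/k$ is subtracted from the bracket in (4.1), the maximizer is unique, hence continuous in $(\beta,y)$, and it tends to the maximizer of least norm as $k\to\infty$.

**Lemma 3.** *Let $\alpha$ attain the maximum in (4.1), and let $v=H_\alpha(\alpha,y)$. Then*

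$$L(v,y)=\alpha'v-H(\alpha,y),\qquad L(v,y)+\lambda\Gamma(v-\beta,y)=L_\lambda(\beta,y). \tag{4.2}$$

**Proof.** The concave function $a\mapsto a'v-H(a,y)$ has zero gradient at $\alpha$, which gives the first equality. The first order condition in (4.1) is $(a-\alpha)'(\beta-v)\le0$ for all $a\in\lambda(y-G)$. That is,

$$\alpha'(\beta-v)=\max_{z\in G}\lambda(y-z)'(\beta-v)=\lambda\Gamma(v-\beta,y).$$

Adding this to the first equality gives the second. Q.E.D.

**Lemma 4.** *If $\phi\in\Phi$, then $S_\lambda(T,\phi)\uparrow S_G(T,\phi)$ as $\lambda\uparrow\infty$. If $\phi\notin\Phi$, then $S_G(T,\phi)=\infty$.*

**Proof.** We may take $\phi$ absolutely continuous. Let $t\in(0,T)$ be a point of differentiability, and put $y=\phi(t)$, $\beta=\dot\phi(t)$. Both $\beta$ and $-\beta$ lie in the convex cone $V(y)$. So $\Pi_G(y,\beta)=\beta$ and $V(y)-\beta=V(y)$. Hence the projection of $v$ onto $V(y)$ equals $\beta$ if and only if $(v-\beta)'u\le0$ for all $u\in V(y)$. Therefore

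$$L_G(\beta,y)=\inf\{L(v,y):\ \Gamma(v-\beta,y)=0\}. \tag{4.3}$$

Each $v$ admitted in (4.3) projects to $\beta$, so $|v|\ge|\beta|$. Thus $L_G(\beta,y)=\infty$ if $|\beta|>K$, which proves the second assertion.

Each such $v$ also satisfies $\alpha'\beta\le\alpha'v$ for all $\alpha\in\lambda(y-G)$. Hence $c:=\lim_\lambda L_\lambda(\beta,y)\le L_G(\beta,y)$. Conversely, if $c<\infty$, Lemma 3 supplies vectors $v_\lambda$ with

$$|v_\lambda|\le K,\qquad L(v_\lambda,y)\le c,\qquad \Gamma(v_\lambda-\beta,y)\le c/\lambda .$$

A limit point $v$, as $\lambda\to\infty$, has $L(v,y)\le c$ and $\Gamma(v-\beta,y)=0$. So $L_G(\beta,y)=c$ in all cases, and monotone convergence gives the first assertion. Q.E.D.

## V. The Large Deviations Bounds for $x^\epsilon(\cdot)$

**Theorem 1.** *Assume A1–A3. Let $\phi\in\Phi$, $\lambda>0$, and write $S_\lambda=S_\lambda(T,\phi)$. Then*

$$\lim_{\delta\to0}\limsup_{\epsilon\to0}\epsilon\log P\{d(x^\epsilon,\phi)<\delta\}\le-S_\lambda. \tag{5.1}$$

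*For each $\delta>0$ with $\delta^2>2e^{2KT}S_\lambda/\lambda$,*

$$\liminf_{\epsilon\to0}\epsilon\log P\{d(x^\epsilon,\phi)<\delta\}\ge-S_\lambda. \tag{5.2}$$

**Proof.** Let $\alpha(t)$ be the maximizer of least norm for $L_\lambda(\dot\phi(t),\phi(t))$, and let $v(t)=H_\alpha(\alpha(t),\phi(t))$. These functions are defined almost everywhere, and are nonrandom, bounded and measurable. Let $h>0$.

*Part 1. Proof of (5.1).* Since $\alpha\in\lambda(\phi-G)$, we have $-\alpha'w\le\lambda\Gamma(w,\phi)$ for every $w$. Take $w=b(\phi,\xi^\epsilon)-\dot x^\epsilon$, apply (3.1) with $y=\phi(t)$, and integrate:

$$Z^\epsilon(\alpha)\ge\int\alpha'\dot x^\epsilon\,dt-3K^2\lambda T\big(d(x^\epsilon,\phi)+K\epsilon\big).$$

The map $\psi\mapsto\int\alpha'\dot\psi\,dt$ is continuous on $\Phi$. This is clear when $\alpha$ is a step function, and follows in general by $L^1$ approximation, since $|\dot\psi|\le K$. Thus, for small $\delta$ and $\epsilon$, the event $d(x^\epsilon,\phi)<\delta$ implies

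$$Z^\epsilon(\alpha)\ge\int\alpha'\dot\phi\,dt-h=\Lambda(\alpha)+S_\lambda-h.$$

By Chebyshev's inequality for $\exp(Z^\epsilon(\alpha)/\epsilon)$ and Lemma 1, the left side of (5.1) is at most $-S_\lambda+h$. Let $h\to0$.

*Part 2. The change of measure.* Define

$$dQ^\epsilon=\frac{\exp(Z^\epsilon(\alpha)/\epsilon)}{E\exp(Z^\epsilon(\alpha)/\epsilon)}\,dP,\qquad w^\epsilon=b(\phi,\xi^\epsilon)-v,\qquad W^\epsilon(t)=\int_0^tw^\epsilon\,ds .$$

For bounded measurable nonrandom $g$ and $s>0$, Chebyshev's inequality and Lemma 1 give

$$\limsup_{\epsilon\to0}\epsilon\log Q^\epsilon\Big\{\int g'w^\epsilon dt\ge h\Big\}\le\Lambda(\alpha+sg)-\Lambda(\alpha)-s\int g'v\,dt-sh.$$

By A3 and dominated convergence, the right side is $o(s)-sh$, which is negative for small $s$. The same holds for $-g$, and $h$ is arbitrary. Hence

$$\int g'w^\epsilon dt\to0\quad\text{in }Q^\epsilon\text{-probability}. \tag{5.3}$$

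In particular $W^\epsilon(t)\to0$ in $Q^\epsilon$-probability for each $t$. Since $W^\epsilon$ is $2K$-Lipschitz, its supremum is controlled by its values on a finite grid. So the events

$$B^\epsilon=\Big\{\sup_{t\le T}|W^\epsilon(t)|\le h,\ \int\alpha'w^\epsilon dt\le h\Big\}$$

satisfy $Q^\epsilon(B^\epsilon)\to1$. On $B^\epsilon$, by (4.2),

$$Z^\epsilon(\alpha)\le\int\alpha'v\,dt+h=\Lambda(\alpha)+\int L(v,\phi)\,dt+h\le\Lambda(\alpha)+S_\lambda+h. \tag{5.4}$$

Thus $P(B^\epsilon)\ge Q^\epsilon(B^\epsilon)\,e^{-(\Lambda(\alpha)+S_\lambda+h)/\epsilon}\,E\exp(Z^\epsilon(\alpha)/\epsilon)$, and Lemma 1 yields

$$\liminf_{\epsilon\to0}\epsilon\log P(B^\epsilon)\ge-S_\lambda-h. \tag{5.5}$$

*Part 3. Proof of (5.2).* Put $u=x^\epsilon-\phi$. For almost all $t$,

$$u'\dot u=u'[\dot x^\epsilon-b(x^\epsilon,\xi^\epsilon)]+u'[b(x^\epsilon,\xi^\epsilon)-b(\phi,\xi^\epsilon)]+u'w^\epsilon+u'[v-\dot\phi].$$

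We bound the four terms in order.

- Since $\phi(t)\in G$, the first is at most $\Gamma(b(x^\epsilon,\xi^\epsilon)-\dot x^\epsilon,x^\epsilon)\le3K^3\epsilon$, by (3.1).
- The second is at most $K|u|^2$.
- Since $u(0)=0$ and $|\dot u|\le2K$, on $B^\epsilon$ we have $\int_0^tu'w^\epsilon ds=u(t)'W^\epsilon(t)-\int_0^t\dot u'W^\epsilon ds\le4KTh$.
- Since $x^\epsilon(t)\in G$, the fourth is at most $\Gamma(v-\dot\phi,\phi)\le L_\lambda(\dot\phi,\phi)/\lambda$, by (4.2).

Consequently, on $B^\epsilon$ and for $t\le T$,

$$\tfrac12|u(t)|^2\le 3K^3T\epsilon+4KTh+S_\lambda/\lambda+K\int_0^t|u|^2ds .$$

Gronwall's inequality gives

$$d(x^\epsilon,\phi)^2\le2e^{2KT}\big(3K^3T\epsilon+4KTh+S_\lambda/\lambda\big),$$

which is less than $\delta^2$ for small $h$ and $\epsilon$. Now (5.2) follows from (5.5) on letting $h\to0$. Q.E.D.

The theorem of Dupuis and Kushner follows by compactness.

**Theorem 2.** *Under A1–A3, $S_G(T,\cdot)$ is l.s.c. with compact level sets, and (2.3) holds for every Borel set $A\subset C_x[0,T]$.*

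**Proof.** Let $\phi\in A^0$ with $S_G(T,\phi)<\infty$, and choose $\delta>0$ so that the $\delta$-ball about $\phi$ lies in $A$. By Lemma 4, $\phi\in\Phi$ and $S_\lambda(T,\phi)\le S_G(T,\phi)$ for all $\lambda$. So (5.2) applies for large $\lambda$, and gives the first inequality of (2.3).

Next, let $c$ be real. Each $\phi$ with $S_G(T,\phi)>c$ is the center of an open ball $O_\phi$ such that

$$\limsup_{\epsilon\to0}\epsilon\log P\{x^\epsilon\in O_\phi\}<-c. \tag{5.6}$$

If $\phi\in\Phi$, choose $\lambda$ with $S_\lambda(T,\phi)>c$ and use (5.1). Otherwise take a ball which misses $\Phi$.

If $c<\inf_{\bar A}S_G(T,\cdot)$, finitely many of these balls cover the compact set $\bar A\cap\Phi$. Since $x^\epsilon\in\Phi$, this proves the last inequality of (2.3).

Finally, (5.6) and the first inequality of (2.3), with $A=O_\phi$, show that $S_G(T,\cdot)>c$ throughout $O_\phi$. So the level set $\{S_G(T,\cdot)\le c\}$ is closed. It lies in $\Phi$, and is therefore compact. Q.E.D.

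## VI. Remarks and Extensions

**6.1. Conditional estimates.** The escape time analysis in [1, Section VI], which we do not repeat, uses a conditional form of (2.3). Let $\mathcal B_n=\sigma(\xi_j,\ j\le n)$. In addition to A1 and A3 suppose, as is done there, that for each $(\alpha,y)$

$$\frac1n\log E\Big[\exp\alpha'\sum_{j=M}^{M+n-1}b(y,\xi_j)\,\Big|\,\mathcal B_M\Big]\to H(\alpha,y),$$

uniformly in $\omega$ and in the finite stopping time $M$. Condition successively at the times $M+iN$, beginning with the last block. This shows that (2.1), and hence Lemma 1, holds for $\{\xi_{M+j}\}$ given $\mathcal B_M$, uniformly in $(M,\omega)$.

For a given set $A$ and a given accuracy in (2.3), Section V uses Lemma 1 for only finitely many pairs $(\alpha(\cdot),\phi(\cdot))$, and these do not depend on $(M,\omega)$. The other estimates hold for any law of the noise. Thus (2.3) holds for the algorithm restarted from $x$ at step $M$, conditionally on $\mathcal B_M$ and uniformly in $(M,\omega)$. This is (6.6) of [1].

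**6.2. Nondifferentiable $H$.** Since (2.1) allows arbitrarily short blocks, an average of gradients of $H$ can be realized by a rapidly switching tilt. This is the chattering idea of relaxed control theory [13].

**Theorem 3.** *The conclusions of Theorem 2 hold under A1 and A2 alone.*

**Proof.** Let $\theta$ be uniform on the unit ball of $R^r$, on an auxiliary probability space with expectation $\bar E$. For $\eta>0$ put

$$H^\eta(\alpha,y)=\bar E\,[H(\alpha+\eta\theta,y)-H(\eta\theta,y)].$$

This function is continuous, is convex and $K$-Lipschitz in $\alpha$, and vanishes at $\alpha=0$. The convex function $H(\cdot,y)$ is differentiable almost everywhere. By dominated convergence, $H^\eta(\cdot,y)$ is differentiable everywhere, with gradient $\bar EH_\alpha(\alpha+\eta\theta,y)$. These are the only properties used in Section IV, which therefore applies to $H^\eta$.

Since $|H^\eta-H|\le2K\eta$, replacing $H$ by $H^\eta$ changes each of $L$, $L_\lambda$ and $L_G$ by at most $2K\eta$. Letting $\eta\to0$ gives Lemma 4 for $H$. The proof of (5.1) did not use A3. So only (5.2) remains to be proved.

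Define $\alpha(\cdot)$, $v(\cdot)$ and $B^\epsilon$ as in Theorem 1, using $H^\eta$. Keep $\Lambda$ and $S_\lambda$ as defined from $H$. By Part 3, $B^\epsilon\subset\{d(x^\epsilon,\phi)<\delta\}$ for small $\eta$, $h$ and $\epsilon$.

Divide $[0,T]$ into $k$ equal intervals, take independent copies $\theta_1,\dots,\theta_k$ of $\theta$, and put $\tilde\alpha=\alpha+\eta\theta_i$ on the $i$th interval. By Fubini's theorem, almost surely $\tilde v(t)=H_\alpha(\tilde\alpha(t),\phi(t))$ exists for almost all $t$. Moreover $\bar E\tilde v(t)=v(t)$. So, for bounded measurable $g$, the integral $\int g'(\tilde v-v)\,dt$ has mean zero and variance $O(1/k)$. Using a finite grid as in Part 2, we can fix $k$ and values of the $\theta_i$ for which $\tilde v$ exists almost everywhere and

$$\sup_{t\le T}\Big|\int_0^t(\tilde v-v)\,ds\Big|\le h/2,\qquad \int\alpha'(\tilde v-v)\,dt\le h/2 .$$

Now define $Q^\epsilon$ with $\tilde\alpha$ in place of $\alpha$. The proof of (5.3) applies with $\tilde v$ in place of $v$, and so again $Q^\epsilon(B^\epsilon)\to1$. Since $|\tilde\alpha-\alpha|\le\eta$ and $|H^\eta-H|\le2K\eta$, the bound (5.4) becomes

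$$Z^\epsilon(\tilde\alpha)\le\Lambda(\tilde\alpha)+S_\lambda+h+6KT\eta\quad\text{on }B^\epsilon .$$

Thus (5.5) holds with $h+6KT\eta$ in place of $h$ on its right side. Letting $h,\eta\to0$ gives (5.2), and the proof of Theorem 2 applies unchanged. Q.E.D.
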